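\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}

\title{Multi-Level Deadbeat Averaging: Exact Consensus with One Sparse Matrix for Networks of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how $N$ workers can compute their exact average by repeatedly applying one fixed matrix with at most $\nu$ non-zero entries per row. This takes at least $\log_\nu N$ rounds. In 2007, Delvenne, Carli, and Zampieri attained this bound when $N$ is a power of $\nu$, and they asked whether a finite-time matrix exists for every $N$. We show that the answer is yes if and only if $\nu\ge3$, and that for $\nu=2$ only finitely many $N$ are exceptions. Our main result is stronger than existence. For every $\nu\ge2$ and every sufficiently large $N$, we construct a non-negative doubly stochastic matrix, with at most $\nu$ non-zero entries in each row and each column, that gives the exact average in $\log_\nu N+O(\sqrt{\log_\nu N})$ rounds. The leading term is optimal. The construction has two levels: we design a small network of virtual hubs with unequal weights, and we then replace each hub with a sub-network of workers in a way that adds only zero eigenvalues.
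\end{abstract}

\section{Introduction}

Averaging is a basic step in decentralized learning, estimation, and control. In its simplest form, each worker repeatedly replaces its value with a fixed weighted combination of the values of a few workers. The links and weights never change, and a worker keeps neither a history nor a round counter. Such an iteration usually approaches the average only in the limit. It is called \emph{deadbeat} if it reaches the average exactly after finitely many rounds.

If each worker reads at most $\nu$ values per round, a deadbeat iteration needs at least $\log_\nu N$ rounds. \citet{dcz} showed that de Bruijn graphs meet this bound when $N$ is a power of $\nu$. They left open whether, for a given $\nu$, a linear time-invariant deadbeat strategy exists for any number of workers. The difficulty is arithmetic. Weights equal to $1/\nu$ can produce the coefficient $1/N$ only if $N$ divides a power of $\nu$. Later constructions handle arbitrary $N$ by changing the matrix from round to round \citep{takezawa,jiang}.

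We approach the problem through an idea from Multi-Level Local SGD \citep{mll}. There, workers are grouped into sub-networks of unequal weight, and the hubs of the sub-networks mix according to a matrix $H$. The induced matrix on the workers has the same non-zero eigenvalues as $H$, whatever the sizes of the sub-networks. That paper uses this fact to analyze a given network. We use it to design one. We put all of the spectral requirements on a small hub matrix, and we let the weight of one hub be a fraction, so that the sub-network sizes can add up to any large $N$.

Two obstacles must be overcome. First, changing the total weight of a deadbeat hub network creates new eigenvalues. We cancel these exactly with a system of delay lines. Second, the worker matrix of \citet{mll} is dense within sub-networks. We give a sparse replacement that also covers the hub of fractional weight.

We make three contributions.
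$1)$ For every $\nu\ge2$ and all large $N$, we construct a non-negative deadbeat matrix with in-degree and out-degree at most $\nu$ that uses $(1+o(1))\log_\nu N$ rounds.
$2)$ For $\nu\ge18$, we give a closed-form non-negative matrix for every $N$ that uses $O(\lceil\log_\nu N\rceil)$ rounds.
$3)$ We answer the question of \citet{dcz} for every $\nu$.

Section~\ref{related.sec} reviews earlier work, and Section~\ref{problem.sec} states the problem. Section~\ref{alg.sec} gives the construction, and Section~\ref{main.sec} gives its guarantees. Section~\ref{conclusion.sec} concludes. All proofs are in the appendix.

\section{Related Work}\label{related.sec}

Let $J=\frac1N\one\one^T$. The known sparse solutions of $W^t=J$ are de Bruijn matrices and their relatives; see \citet{dcz} and the overview in \citet{jiang}. They require $N$ to have only small prime factors. To our knowledge, no bounded-degree family was known for all $N$, or even for infinitely many prime $N$.

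Much more is known when the matrix may vary with time. One-peer exponential graphs average exactly when $N$ is a power of two \citep{ying}, and hyper-cuboids do so with a degree set by the prime factors of $N$ \citep{nguyen}. The Base-$(k+1)$ Graph of \citet{takezawa} handles every $N$ in at most $2\log_{k+1}N+2$ rounds, with $k+1$ non-zero entries per row. \citet{jiang} factor $J$ using clusters of unequal size, and \citet{hendrickx} treat prescribed graphs. None of these gives a single sparse matrix for arbitrary $N$. Our bound is also asymptotically half that of \citet{takezawa}, although their graphs are undirected and ours are directed. \citet{sundaram} do use a fixed matrix, but each worker must store its past values and combine them afterwards.

Several of our tools are classical. Enlarging a matrix while keeping its non-zero spectrum goes back to state splitting \citep{williams}. \citet{boyle} characterize the non-zero spectra of primitive matrices, and \citet{kim} construct such matrices from graphs with delays encoded by polynomials. These results prescribe neither the size nor the sparsity of the matrix. We also use the non-overlapping codes of \citet{gilbert} (see \citealp{blackburn}), the associated generating functions \citep{guibas}, and the discretization of a map by cells \citep{ulam}.

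\section{System Model and Problem Formulation}\label{problem.sec}

There are $N\ge2$ workers, and their values form a vector $x$. In each round, $x$ is replaced by $Wx$, where $W$ is a fixed real $N\times N$ matrix that we may design. We write $T(W)$ for the least $t$ with $W^t=J$, and we call $W$ deadbeat if such a $t$ exists.

\begin{assumption}\label{basic.assum}
The matrix $W$ satisfies the following:
\begin{enumerate}[label=1\alph*]
\item Every row and every column sums to one.
\item Every row has at most $\nu$ non-zero entries, including the diagonal.
\end{enumerate}
\end{assumption}

This is the model of \citet{dcz}. A row of $W^t$ has at most $\nu^t$ non-zero entries, so for $\nu\ge2$,
\begin{align}
T(W)\ge\lceil\log_\nu N\rceil. \label{lower.eq}
\end{align}
Assumption~\ref{basic.assum} permits negative weights, and it permits one worker to send to all others. Our main result uses neither freedom.

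\begin{assumption}\label{strong.assum}
The matrix $W$ satisfies the following:
\begin{enumerate}[label=2\alph*]
\item Every entry is non-negative.
\item Every column has at most $\nu$ non-zero entries.
\end{enumerate}
\end{assumption}

Under both assumptions, $W$ is the transition matrix of a random walk. The identity $W^t=J$ says that the walk is exactly uniform after $t$ steps, from every starting point. We describe our matrices in this language.

\section{Algorithm}\label{alg.sec}

The construction is summarized in Algorithm~\ref{build.alg}. The hubs are only a design device; the final network consists of workers alone.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State Compute the parameters in (\ref{param.eq})
\State Choose $S$ non-overlapping code words \Comment Lemma~\ref{code.lem}
\State Choose the delay polynomials $F_{XX}$ and $F_{XR}$ \Comment Lemma~\ref{poly.lem}
\State Decompose their sum into lines as in (\ref{round.eq}) \Comment Lemma~\ref{round.lem}
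\State Connect the reservoir, mixer, and lines \Comment Hub matrix $H$
\State Replace each hub with its sub-network \Comment Worker matrix $W$
\end{algorithmic}
\caption{Construction of a Multi-Level Deadbeat Matrix}
\label{build.alg}
\end{algorithm}

\paragraph{Parameters.}
Fix $\nu\ge2$. Let $g$ be an integer that is sufficiently large in terms of $\nu$, and let $N\ge2\nu^{g+2}$. Let $r\ge2$ be the integer for which $\mu=N/\nu^{g+r}$ lies in $[2,2\nu)$. Put $\epsilon=1/(32\nu)$, and let $b$ be the largest integer with $2\nu^b/\mu+1\le\epsilon\nu^g/g$. We define
\begin{align}
n=\nu^r,\qquad M=\nu^b,\qquad S=\left\lceil\frac{2M}{\mu}\right\rceil,\qquad a=\frac{S}{\nu^g},\qquad \kappa=1-\frac{M}{\mu S}. \label{param.eq}
\end{align}
Words are over the alphabet $\{0,\ldots,\nu-1\}$. We fix $S$ \emph{code words} of length $g$ such that no proper non-empty suffix of a code word is a prefix of a code word.

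Lemma~\ref{poly.lem} provides two polynomials $F_{XX}(z)$ and $F_{XR}(z)=\sum_e f_ez^e$. They have non-negative coefficients, supported on degrees $e_0\le e\le e_1$, where $e_0=g-b$. Their sum $\Phi$ satisfies $\Phi(1)=M$. Lemma~\ref{round.lem} writes it as
\begin{align}
\Phi(z)=(5-\theta)z^{e_0}+(3+\theta)z^{e_0+1}
+\sum_{e_0<e<e_1}z^{e-1}\left(2z+\phi_e(1-z)^2\right)+\sum_{e=e_0}^{e_1}c_ez^e, \label{round.eq}
\end{align}
where $\theta$ is the fractional part of $N/n$, each $\phi_e$ is in $[0,1)$, and each $c_e\ge\lceil f_e\rceil$ is an integer.

\paragraph{Hubs.}
The \emph{reservoir} $R$ has one hub for each word of length $g$. The \emph{mixer} $X$ has $b$ layers, and each layer has one hub for each word of length $b$. The code words in $R$ and the hubs in layer $b$ of $X$ are called \emph{sources}.

Each source feeds its own \emph{line}, which is a path of further hubs. The length of a line is its number of hubs. The last hub of a line is given the same word as the source. The $S$ reservoir lines have length $g$. The $M$ mixer lines correspond to the terms of (\ref{round.eq}): there are eight \emph{special} lines of length $e_0$, one \emph{pair} of lines of each length $e_0<e<e_1$, and $c_e$ \emph{ordinary} lines of each length $e$. Finally, there is one extra hub, denoted $*$.

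The hub matrix $H$ is defined by the following moves.
\begin{itemize}
\item \emph{Shift.} A hub with word $x_1\cdots x_k$ moves to the hub with word $x_2\cdots x_k\sigma$, where $\sigma$ is a uniform symbol. Reservoir hubs that are not code words, and the last hubs of reservoir lines, shift into the reservoir. The last hubs of mixer lines shift into layer $1$, and layer $j<b$ shifts into layer $j+1$.
\item \emph{Plain.} A source moves to the first hub of its line. A line hub other than the last moves to the next hub, except in the two cases below.
\item \emph{Swap.} When two line hubs are swapped with probability $\phi$, each moves to the other's successor with probability $\phi$ and to its own otherwise. In the pair of length $e$, we swap the first hub of one line with the second hub of the other, with probability $\phi_e$. In addition, for each $e$ with $f_e>0$, we take $\lceil f_e\rceil$ ordinary lines of length $e$ and match each to a reservoir line, using no reservoir line twice. We swap the penultimate hubs of matched lines with probability $f_e/\lceil f_e\rceil$.
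\item \emph{Special.} The first hub of a special line moves to $*$ with probability $(3+\theta)/8$. Otherwise, it moves to the second hub of a uniformly chosen special line. The hub $*$ always moves to the second hub of a uniformly chosen special line.
\end{itemize}

\paragraph{Workers.}
Each hub other than $*$ becomes a sub-network of $n$ workers, with \emph{labels} $d\in\mathbb Z_n$. The hub $*$ becomes $(3+\theta)n$ workers. The walk $W$ changes its hub according to $H$ and its label according to
\begin{align}
d\mapsto
\begin{cases}
\nu d+x_1 & \text{in a shift that drops the symbol } x_1\\
\nu d+\sigma & \text{in a plain move, where $\sigma$ is a uniform symbol}\\
d & \text{in a swap.}
\end{cases} \label{label.eq}
\end{align}

The only exception is the segment from position $1$ to position $9$ of the special lines, which we call the \emph{fractional delay}. At each position, write $(\ell,d)$ for the worker with label $d$ on special line $\ell\in\{1,\ldots,8\}$. Define
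\[
s_d=\lceil d\theta\rceil-d\theta,\qquad k_d=\lceil d\theta\rceil-\lceil(d-1)\theta\rceil\in\{0,1\}.
\]
Both are well defined on $\mathbb Z_n$ because $n\theta$ is an integer. The segment operates as follows.
\begin{enumerate}
\item From position $1$ to $4$, identify the eight lines with $\{0,1\}^3$ and redraw the three coordinates uniformly, one per step. The label is unchanged.
\item From position $4$ to $5$, swap $(1,d)$ with $(2,d+1)$ with probability $s_d$. Also swap $(3,d)$ with $(4,d+1)$, and $(5,d)$ with $(6,d+1)$, each with probability $\frac14-s_d(1-s_d)$.
\item At position $5$, the workers on lines $1$, $3$, and $4$ are \emph{delayed}, and so are the workers $(7,d)$ with $k_d=1$. There are $(3+\theta)n$ of them. Each moves to its own worker of hub $*$, which makes the next move in its place.
\item From position $5$ to $6$, swap $(1,d)$ with $(2,d+1)$ with probability $s_d$.
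\item From position $6$ to $9$, redraw the line as in step 1.
\end{enumerate}
In steps 2 and 4, a worker that is not in a swap keeps its line and label.

\section{Analysis}\label{main.sec}

We first explain why the hub network is deadbeat. After $g$ steps, all code words are equally likely, and so are all sources of the mixer. The walk on the hubs is then governed by two numbers, and its non-zero eigenvalues are determined by the matrix
\begin{align}
K(z)=\begin{pmatrix}
1-z+\nu^{-g}z^g\left(S-F_{RR}\right) & -zF_{XR}\\
-\nu^{-g}z^{g+b-1}F_{RX} & M-z^bF_{XX}
\end{pmatrix}, \label{K.eq}
\end{align}
where $F_{RR}=\kappa Sz^g$ and $F_{RX}=(1-\kappa)Sz^g$. We choose the other two polynomials so that $\det K(z)=M(1-z)$, which leaves $1$ as the only non-zero eigenvalue. As a result, the walk forgets its initial hub in $O(g)$ steps.

The labels add no non-zero eigenvalues. All but an $O(1/g)$ fraction of the steps on any long path multiply the label by $\nu$, and $r$ such steps erase it. The total time is therefore $(1+O(1/g))\log_\nu N+O(g)$. Balancing the two error terms gives our main result.

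\begin{theorem}\label{main.thm}
For every $\nu\ge2$, there are constants $N_\nu$ and $C_\nu$ with the following property. For every $N\ge N_\nu$, there is a matrix $W$ that satisfies Assumptions~\ref{basic.assum} and \ref{strong.assum} and has
\[
T(W)\le\log_\nu N+C_\nu\sqrt{\log_\nu N}.
\]
\end{theorem}

By (\ref{lower.eq}), the first term cannot be improved. The same lower bound applies to time-varying matrices, so a fixed matrix loses nothing to first order. The theorem includes $\nu=2$, where each worker reads just two values, and it makes no assumption on the prime factors of $N$. The lack of symmetry is unavoidable: a symmetric $W$ is diagonalizable, so $W^t=J$ forces $W=J$.

The threshold $N_\nu$ from our proof is large, and we have not tried to reduce it. The next theorem addresses networks of every size.

\begin{theorem}\label{all.thm}
Let $N\ge2$.
\begin{enumerate}[label=(\alph*)]
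\item Let $\nu\ge18$, and let $Q$ be the largest power of two with $9Q\le\nu$. There is a matrix that satisfies Assumptions~\ref{basic.assum} and \ref{strong.assum} and has $T(W)\le\lceil\log_QN\rceil+1$.
\item Let $\nu\ge3$. There is a matrix that satisfies Assumption~\ref{basic.assum} and has $T(W)\le N-1$.
\item For $\nu=2$ and $N=3$, no matrix that satisfies Assumption~\ref{basic.assum} is deadbeat.
\end{enumerate}
\end{theorem}

Part (b) is elementary. It uses negative weights, two workers that send to everyone, and linear time, so we need it only for the finitely many cases that the other results miss. Together, the two theorems answer the question of \citet{dcz}.

\begin{corollary}\label{main.cor}
Under Assumption~\ref{basic.assum}, a deadbeat matrix exists for every $N$ if and only if $\nu\ge3$. In that case, the least possible $T(W)$ is within an absolute constant factor of $\lceil\log_\nu N\rceil$. For $\nu=2$, a deadbeat matrix exists for all but finitely many $N$. For each fixed $\nu\ge2$, the least possible $T(W)$ is $(1+o(1))\log_\nu N$ as $N\to\infty$.
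\end{corollary}

\section{Conclusion}\label{conclusion.sec}

We have shown that one fixed sparse matrix can compute an exact average on any large network in an asymptotically optimal number of rounds. The construction separates the spectrum, which is set by a small hub network, from the network size, which is set by the sub-networks. Three finer questions remain open. We have not listed the exceptional $N$ for $\nu=2$. For $3\le\nu\le17$, we obtain non-negative weights only when $N$ is large. We also do not know whether the $\sqrt{\log_\nu N}$ term can be replaced by a constant.

\appendix

\section{Proof of Theorem~\ref{main.thm}}

Section~\ref{pre.sec} records estimates on the parameters. Section~\ref{lemma.sec} justifies each step of the construction and analyzes the hub network. Section~\ref{proof.sec} passes from hubs to workers.

\subsection{Preliminaries}\label{pre.sec}

Constants in $O$, $\Omega$, and $\Theta$ depend only on $\nu$, and $g$ is assumed to exceed a constant that depends only on $\nu$. By the maximality of $b$, both $M$ and $S$ are $\Theta(\nu^g/g)$. Hence $a=\Theta(1/g)$ and $g-b=\log_\nu g+O(1)$. Since $(S-1)/2<M/\mu\le S/2$, we have $\frac12\le\kappa\le\frac12+\frac1{2S}$. For large $g$, we therefore have
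\begin{align}
ag\le\epsilon,\qquad \tfrac12\le\kappa\le\tfrac12+\epsilon,\qquad b\ge\max\{g/2,18\},\qquad e_0=g-b\ge9. \label{est.eq}
\end{align}

\subsection{Lemmas and Propositions}\label{lemma.sec}

The first lemma is the standard construction of \citet{gilbert}. We include the short proof.

\begin{lemma}\label{code.lem}
There is a set of $S$ words of length $g$ in which no proper non-empty suffix of a word is a prefix of the same or another word.
\end{lemma}
\begin{proof}
Let $k=\lceil\log_\nu(2g)\rceil$. Take the words that begin with $k$ zeros, are non-zero in positions $k+1$ and $g$, and have no $k$ consecutive zeros between these two positions. A prefix of length at most $k$ ends in zero, so it is not a suffix. A longer prefix begins with $k$ zeros, and such a run occurs only at the start of a word. By a union bound, the number of these words is at least
\[
(\nu-1)^2\nu^{g-k-2}\left(1-g\nu^{-k}\right)\ge\frac{\nu^{g-k}}{8}\ge\frac{\nu^g}{16\nu g}\ge S. \qedhere
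\]
\end{proof}

\begin{lemma}\label{poly.lem}
There are an integer $e_1$ with $g\le e_1=O(g)$ and polynomials $F_{XX}$ and $F_{XR}$ with non-negative coefficients, supported on degrees $e_0,\ldots,e_1$, such that the following hold with $\Phi=F_{XX}+F_{XR}$:
\begin{enumerate}
\item Every coefficient of $F_{XX}$ in degrees $e_0,\ldots,e_1$ is at least $10$.
\item $\Phi(1)=M$, $\;F_{XR}(1)=(1-\kappa)S$, and $\;\nu^g+bM+gS+\Phi'(1)=N/n$.
\item The matrix in (\ref{K.eq}) satisfies $\det K(z)=M(1-z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta=1-\kappa-ag$, so that $\frac12-2\epsilon\le\eta\le\frac12$. Let $L=\lceil4/(\epsilon a)\rceil$, so that $2g\le L=O(g)$. Put $\lambda_0=(1+8\epsilon)a/2$. For $\lambda\in[\lambda_0,2a]$, let $\gamma=1-\lambda$, and define $y(z)=\sum_{i\ge0}y_iz^i$ by
\[
y_i=\begin{cases}
1 & 0\le i<g\\
1-\kappa-a(i-g+1) & g\le i\le 2g-1\\
\eta\,\max\{\gamma^j-\gamma^L,0\}/(1-\gamma^L) & i=2g-1+j,\ j\ge0.
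\end{cases}
\]
The last two formulas agree at $i=2g-1$. The sequence is non-increasing, it is convex from index $2g-1$ onward, and $y_{2g-1+j}\le\eta\gamma^j$ for $j\ge0$. The degree of $y$ is $2g-2+L$.

We first choose $\lambda$ so that
\begin{align}
a\,y(1)=1-1/\mu. \label{tune.eq}
\end{align}
At $\lambda=2a$, we have $ay(1)\le2ag+a\eta/\lambda\le2\epsilon+\frac14<1-1/\mu$. At $\lambda=\lambda_0$, put $x=\lambda_0L\ge2/\epsilon$. Then $(1+x)\gamma^L\le(1+x)e^{-x}\le2/x\le\epsilon$, and so
\[
ay(1)\ge a\eta\sum_{j=0}^{L-1}\left(\gamma^j-\gamma^L\right)
=\frac{a\eta}{\lambda_0}\left(1-(1+x)\gamma^L\right)
\ge\frac{(1-4\epsilon)(1-\epsilon)}{1+8\epsilon}\ge1-13\epsilon>1-\frac1\mu.
\]
By continuity, some $\lambda$ satisfies (\ref{tune.eq}). We fix this value.

Next, let $q=az^gy$ and
\begin{align}
\Pi=(1-\kappa z^g)(1-q)-(1-z)y. \label{Pi.eq}
\end{align}
We claim that $\Pi$ has non-negative coefficients $\Pi_i$. The first two cases in the definition of $y$ give $\Pi_i=0$ for $i<2g$. For $i=2g-1+j$ with $j\ge1$,
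\[
\Pi_i=(y_{i-1}-y_i)-a\left(y_{i-g}-\kappa y_{i-2g}\right).
\]
Suppose $j\le L$. Since $\gamma^{g-1}\ge1-2\epsilon$, we have $\eta\lambda\gamma^{g-1}\ge\frac a4(1-4\epsilon)(1+8\epsilon)(1-2\epsilon)\ge\frac a4$. Thus
\[
y_{i-1}-y_i\ge\eta\lambda\gamma^{j-1}\ge\tfrac a4\gamma^{j-g}.
\]
We also have $y_{i-g}\le\frac12\gamma^{j-g}$; for $j<g$, this holds because $y_{i-g}\le y_g\le\frac12$. By monotonicity and $\kappa\ge\frac12$,
\[
a\left(y_{i-g}-\kappa y_{i-2g}\right)\le\tfrac a2y_{i-g}\le\tfrac a4\gamma^{j-g},
\]
so $\Pi_i\ge0$. Now suppose $j>L$. Then $y_{i-1}=y_i=0$ and $i-2g\ge2g-1$. Convexity gives $y_{i-g}\le\frac12y_{i-2g}$, so again $\Pi_i\ge0$. This proves the claim.

We now define
\[
p=\frac{\Pi}{(1-\kappa)z^g},\qquad F_{XX}=Mz^{-b}q,\qquad F_{XR}=Mz^{-b}p,\qquad e_1=e_0+\deg y.
\]
Both $p$ and $q$ are supported on degrees $g,\ldots,g+\deg y$, which gives the stated supports.

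For the first property, note that $\gamma^L\ge(1-2a)^L=\Omega(1)$. The smallest non-zero coefficient of $y$ is thus at least $\eta\lambda\gamma^{L-1}=\Omega(1/g)$. Each coefficient of $F_{XX}$ in the stated range is then $\Omega(\nu^g/g^3)$, which exceeds $10$ for large $g$.

For the second property, (\ref{tune.eq}) and (\ref{Pi.eq}) give $p(1)=1-q(1)=1/\mu$. Hence $\Phi(1)=M$ and $F_{XR}(1)=M/\mu=(1-\kappa)S$. Differentiating (\ref{Pi.eq}) at $z=1$ gives
\[
(1-\kappa)\left(p'(1)+q'(1)\right)=y(1)-g/\mu.
\]
We multiply by $M/(1-\kappa)=\mu S$ and use (\ref{tune.eq}) to obtain $\Phi'(1)+bM=(\mu-1)\nu^g-gS$. The last identity follows because $\mu\nu^g=N/n$.

For the third property, substituting into (\ref{K.eq}) yields
\[
\frac{\det K}{M}=\left(1-z+az^g(1-\kappa z^g)\right)(1-q)-az^g\Pi=(1-z)(1-q)+az^g(1-z)y=1-z. \qedhere
\]
\end{proof}

\begin{lemma}\label{round.lem}
A decomposition (\ref{round.eq}) exists with $\phi_e\in[0,1)$ and integers $c_e\ge\lceil f_e\rceil$. Further, $\sum_e\lceil f_e\rceil\le S$.
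\end{lemma}
\begin{proof}
Let $\Psi=z^{-e_0}\Phi-(5-\theta)-(3+\theta)z$. By Lemma~\ref{poly.lem}, $\Phi(1)$ is an integer and $\Phi'(1)$ has fractional part $\theta$. So $\Psi(1)$ and $\Psi'(1)$ are integers. Write
\[
\Psi=\Psi(1)+\Psi'(1)(z-1)+(1-z)^2\Lambda,\qquad \deg\Lambda\le e_1-e_0-2.
\]
Let $\phi_e$ be the fractional part of the coefficient of $z^{e-1-e_0}$ in $\Lambda$. The numbers $c_e$ determined by (\ref{round.eq}) are then integers. The special lines contribute at most $5$ to any coefficient of $\Phi$, and the pairs contribute at most $4$. By the first property in Lemma~\ref{poly.lem}, $c_e\ge f_e+10-9\ge\lceil f_e\rceil$. Finally, $\sum_e\lceil f_e\rceil\le(1-\kappa)S+O(g)\le S$.
\end{proof}

Evaluating (\ref{round.eq}) at $z=1$ shows that there are exactly $M$ mixer lines. Lemma~\ref{round.lem} also shows that there are enough lines for the matching. The construction is therefore well defined.

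\begin{proposition}\label{valid.prop}
The matrix $W$ has order $N$ and satisfies Assumptions~\ref{basic.assum} and \ref{strong.assum}.
\end{proposition}
\begin{proof}
Differentiating (\ref{round.eq}) at $z=1$ shows that the mixer lines have total length $\Phi'(1)-(3+\theta)$. Counting the $(3+\theta)n$ workers of hub $*$, the number of workers is $n(\nu^g+bM+gS+\Phi'(1))=N$.

Every row of $W$ is a probability distribution on at most $\nu$ workers. Now consider a column. Each worker is entered by exactly one type of move. Suppose a worker with label $d'$ is entered by a shift or a plain move. The added symbol in (\ref{label.eq}) must equal $d'\bmod\nu$. The preceding hub is then unique, since in a shift its word is determined, and exactly one hub with that word shifts into the reservoir or layer in question. There are exactly $\nu$ possible preceding labels, and each contributes $1/\nu$.

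Swaps and coordinate redraws form disjoint doubly stochastic $2\times2$ blocks. The remaining moves in the fractional delay are one-to-one. Every column thus sums to one and has at most $\nu$ non-zero entries.
\end{proof}

\begin{proposition}\label{hub.prop}
There is a $t_H=O(g)$ such that all rows of $H^{t_H}$ are equal.
\end{proposition}
\begin{proof}
We first interpret the four polynomials in (\ref{K.eq}). For $U,V\in\{R,X\}$, place unit mass on every source of $U$ and follow it until it reaches the last hub of a line. We claim that the coefficient of $z^e$ in $F_{UV}$ is the mass that arrives after $e$ steps at last hubs that shift into $V$.

To see this, note that an ordinary line of length $e$ contributes $z^e$, and the special lines contribute the first two terms of (\ref{round.eq}). The swap in a pair shortens one route by a step and lengthens the other by a step, so the pair contributes $\phi_e(z^{e-1}+z^{e+1})+2(1-\phi_e)z^e$. The mixer lines therefore contribute $\Phi$ in total. The swaps between matched lines do not change arrival times. They divert mass $f_e$ with delay $e$ from $X$ to $R$, and mass $\sum_ef_e=(1-\kappa)S$ with delay $g$ from $R$ to $X$. This proves the claim.

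Let $\pi_t=\pi_0H^t$, where $\pi_0$ is any complex row vector. Let $u_t$ be the restriction of $\pi_t$ to the reservoir, and let $m_t$ be the sum of the entries of $u_t$. Let $\chi_t$ be the mean of $\pi_t$ over layer $b$ of the mixer. Since $b$ shifts replace an entire word, $\pi_t$ equals $\chi_t$ at every hub of that layer when $t\ge b$.

Let $o_t$ be the part of $u_t$ on the code words. Let $v_t$ place at each code word the value of $\pi_t$ at the last hub of its line. If $B$ is the shift matrix on words of length $g$, then $u_{t+1}=(u_t-o_t+v_t)B$. Every entry of $B^g$ is $\nu^{-g}$, so for $t\ge g$,
\begin{align}
u_t=\nu^{-g}m_{t-g+1}\one^T+\sum_{j=1}^{g-1}\left(v_{t-j}-o_{t-j}\right)B^j. \label{res.eq}
\end{align}
By Lemma~\ref{code.lem}, fewer than $g$ shifts cannot lead from a code word to a code word. The sum in (\ref{res.eq}) thus vanishes on the code words, and each of them has value $\nu^{-g}m_{t-g+1}$.

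Put $t_1=e_1+2g$. The values on the lines and at $*$ are determined by the values at the sources during the previous $e_1$ steps. The values in the mixer are determined by those at the ends of the lines during the previous $b$ steps. The values in the reservoir are given by (\ref{res.eq}). It follows that
\begin{align}
\pi_{t_1}\text{ is a linear function of }(m_s,\chi_s)_{0\le s\le t_1}. \label{det.eq}
\end{align}
In particular, $H^{t_1}$ has rank at most $2t_1+2$.

Now let $\pi_0$ be a left eigenvector of $H$ with non-zero eigenvalue $1/z$. Then $m_t=z^{-t}m_0$ and $\chi_t=z^{-t}\chi_0$. By (\ref{det.eq}), the map $\pi_0\mapsto(m_0,\chi_0)$ is injective on this eigenspace. Balancing the mass of the reservoir and of layer $b$ at a large time gives
\begin{align*}
z^{-1}m_0&=m_0-\left(S-F_{RR}(z)\right)\nu^{-g}z^{g-1}m_0+F_{XR}(z)\chi_0,\\
M\chi_0&=z^b\left(F_{RX}(z)\nu^{-g}z^{g-1}m_0+F_{XX}(z)\chi_0\right).
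\end{align*}
These equations say that $K(z)(m_0,\chi_0)^T=0$. By Lemma~\ref{poly.lem}, $z=1$. Since $F_{XR}(1)>0$, the matrix $K(1)$ is non-zero, so the eigenspace has dimension one. The powers of $H$ are bounded, so the eigenvalue $1$ has no Jordan block of size two or more. Thus $1$ is a simple eigenvalue and all other eigenvalues are zero.

The ranks of successive powers of a matrix decrease strictly until they equal the number of non-zero eigenvalues, counted with multiplicity. Hence $H^{t_H}$ has rank one for $t_H=3t_1+1$. A stochastic matrix of rank one has equal rows.
\end{proof}

The wiring of the fractional delay depends on the label. The last lemma shows that this dependence cannot be seen from outside.

\begin{lemma}\label{frac.lem}
Suppose the walk $W$ is at position $1$ of a special line with label $d$. It reaches position $9$ after $8+\delta$ steps with label $d+\xi$, where $\delta\in\{0,1\}$ and $\xi\in\{-1,0,1\}$. The law of $(\delta,\xi)$ depends on neither $d$ nor the starting line, and $\Pr(\delta=1)=(3+\theta)/8$. The final line is uniform and independent of $(\delta,\xi)$.
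\end{lemma}
\begin{proof}
At position $4$, the walk is uniform over the eight workers with label $d$. We add up their contributions.

From $(1,d)$, each of the outcomes $(\delta,\xi)=(1,1)$ and $(0,1)$ has probability $s_d(1-s_d)$. The worker $(3,d)$ adds $\frac14-s_d(1-s_d)$ to the first outcome, and $(5,d)$ adds the same amount to the second. In the same way, $(2,d)$ gives probability $s_{d-1}(1-s_{d-1})$ to each of $(1,-1)$ and $(0,-1)$, and the workers $(4,d)$ and $(6,d)$ raise both totals to $\frac14$. Each of these four outcomes therefore has probability $\frac1{32}$.

Since $k_d=\theta+s_d-s_{d-1}$, we also have
\[
8\Pr(\delta=1)=(1-s_d)+s_{d-1}+2+k_d=3+\theta.
\]
This determines the law of $(\delta,\xi)$. The last three steps redraw the line independently.
\end{proof}

\subsection{Proof of Theorem~\ref{main.thm}}\label{proof.sec}

\begin{proof}
Let $g=\lceil\sqrt{\log_\nu N}\,\rceil$. For large $N$, this $g$ is large enough for the lemmas above, and $N\ge2\nu^{g+2}$. By Proposition~\ref{valid.prop}, it remains to bound $T(W)$.

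We compare $W$ with an auxiliary walk $\widetilde W$ on pairs $(h,d)$, where $h$ is any hub and $d\in\mathbb Z_n$. Its hub follows $H$, and its label follows (\ref{label.eq}) outside the fractional delay. On leaving position $1$ of a special line, it draws $(\delta,\xi)$ from the law in Lemma~\ref{frac.lem}, adds $\xi$ to the label, and visits $*$ if $\delta=1$. It then keeps its label until position $9$. Every step of $\widetilde W$ has the form
\begin{align}
(h,d)\mapsto\left(h',\ \nu^{\iota(h)}d+\zeta\right), \label{affine.eq}
\end{align}
where $\iota(h)\in\{0,1\}$ and the law of $(h',\zeta)$ depends only on $h$.

A passage from a source to the end of a line contains at most nine steps with $\iota=0$, and there are no other such steps. Between two passages, the walk crosses either the mixer, which takes $b$ steps, or the reservoir, which takes at least $g\ge b$ steps by Lemma~\ref{code.lem}. Any path of $t$ steps thus has at most $9(t/b+2)$ steps with $\iota=0$. Every path of length
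\[
t_L=\left\lceil\frac{r+18}{1-9/b}\right\rceil=r+O(r/g+1)
\]
therefore multiplies the initial label by a multiple of $\nu^r=n$. By (\ref{affine.eq}), the law of $\widetilde W$ after $t_L$ steps depends on the initial hub but not on the initial label. By Proposition~\ref{hub.prop}, the law of the hub after $t_H$ steps does not depend on the initial state. Hence, for all $t\ge t_2=t_H+t_L$, every row of $\widetilde W^t$ equals the same vector $\tilde\pi$.

Call a state \emph{hidden} if it belongs to $*$ or to positions $2,\ldots,8$ of a special line, and \emph{visible} otherwise. The two walks have the same visible states. By Lemma~\ref{frac.lem}, from any visible state they have the same joint law for the time and place of the next visit to a visible state. So $W^t$ and $\widetilde W^t$ agree on pairs of visible states for all $t$.

The walk $W$ visits at most eight hidden states in a row. Conditioning on the first visible state shows that $(W^t)_{i,j}=\tilde\pi_j$ for every worker $i$, every visible $j$, and every $t\ge t_2+8$. For hidden $j$, conditioning on the last visible state then shows that $(W^t)_{i,j}$ does not depend on $i$ when $t\ge t_2+16$. A doubly stochastic matrix with equal rows is $J$. Since $r\le\log_\nu N$, we conclude that
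\[
T(W)\le t_2+16=r+O(r/g+g)\le\log_\nu N+C_\nu\sqrt{\log_\nu N}. \qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{all.thm} and Corollary~\ref{main.cor}}

\begin{proof}[Proof of Theorem~\ref{all.thm}(a)]
We again use hubs, but we now let a worker belong partly to two of them. If $N\le\nu$, take $W=J$. Otherwise, let $D$ be the power of two with $2\le N/D<4$. Then $D>2Q$, so $Q$ divides $D$.

Divide the circle $\mathbb R/D\mathbb Z$ into equal arcs $C_1,\ldots,C_N$, one for each worker. Their common length lies in $(\frac14,\frac12]$. Give hub $d\in\mathbb Z_D$ the arcs $I_d=[d-\frac12,d+\frac12)$ and $O_d=[Qd,Qd+Q)$. Writing $|\cdot|$ for length, define
\[
U_{i,d}=\frac{|C_i\cap I_d|}{|C_i|},\qquad V_{d,i}=\frac{|O_d\cap C_i|}{Q},\qquad W=UV.
\]
The rows of $U$ and $V$ sum to one. The columns of $U$ sum to $N/D$. Each point lies in exactly $Q$ of the arcs $O_d$, so the columns of $V$ sum to $D/N$. Thus $W$ is doubly stochastic.

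The interior of $C_i$ cannot contain both an integer and a point of $\frac12+\mathbb Z$. For any $d$ and $d'$, the indicator of at least one of $O_d$ and $I_{d'}$ is therefore constant on this interior. Hence $V_{d,i}U_{i,d'}=|O_d\cap C_i\cap I_{d'}|/Q$, and
\[
(VU)_{d,d'}=|O_d\cap I_{d'}|/Q.
\]
So the hub walk $VU$ moves from $d$ to $Qd+\xi$. Here $\xi$ equals each of $0$ and $Q$ with probability $1/(2Q)$, and each integer between them with probability $1/Q$. In particular, $\xi$ is uniform modulo $Q$.

By induction on $t$, the sum $\sum_{j<t}Q^j\xi_j$ of independent copies is uniform modulo $Q^t$. For $t=\lceil\log_QD\rceil$, the number $D$ divides $Q^t$, so every entry of $(VU)^t$ is $1/D$. It follows that $W^{t+1}=U(VU)^tV=J$.

It remains to count non-zero entries. A cell meets at most two arcs $I_d$, and these are consecutive. The corresponding arcs $O_d$ form an arc of length at most $2Q$, which meets at most $8Q+1$ cells. This bounds each row. For a column, the hubs $d$ for which $O_d$ meets a given cell lie in at most $Q$ pairs of consecutive hubs. The arcs $I_d$ of one pair meet at most nine cells. Both counts are at most $9Q\le\nu$.
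\end{proof}

\begin{proof}[Proof of Theorem~\ref{all.thm}(b)]
Define $(Wx)_i=x_{\min\{i+1,N\}}+(x_1-x_N)/N$. Each row has at most three non-zero entries, and $W$ preserves constant vectors and the sum of the entries. After $t$ rounds, worker $i$ holds the initial value of worker $\min\{i+t,N\}$ plus a term common to all workers. After $N-1$ rounds, all values are equal, so they equal the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{all.thm}(c)]
A deadbeat matrix is singular, and here every row contains a zero. Suppose some column contains two zeros. Its third entry is $1$, so the other entries of that row are zero. The remaining $2\times2$ block has rows $(w,1-w)$ and $(1-w,w)$, and singularity forces $w=\frac12$. All entries of $W^t$ are then dyadic rationals, so none equals $\frac13$.

Otherwise, each row and each column contains exactly one zero. The non-zero entries form a cycle of length six, with values alternating between $w$ and $1-w$. Then $\det W=\pm(w^3+(1-w)^3)=\pm(1-3w+3w^2)$, which is non-zero for real $w$.
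\end{proof}

\begin{proof}[Proof of Corollary~\ref{main.cor}]
For $\nu=1$, the matrix $W$ is a permutation matrix and is not deadbeat. The other existence statements follow from Theorem~\ref{main.thm} and Theorem~\ref{all.thm}(b) and (c). The asymptotic value of $T(W)$ follows from Theorem~\ref{main.thm} and (\ref{lower.eq}).

For the uniform bound, first let $\nu\ge18$. Then $\nu<18Q\le Q^6$, so Theorem~\ref{all.thm}(a) gives $T(W)\le7\lceil\log_\nu N\rceil$. For each of the values $3\le\nu\le17$, apply Theorem~\ref{main.thm} when $N\ge N_\nu$ and Theorem~\ref{all.thm}(b) to the finitely many remaining $N$.
\end{proof}

\end{document}
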